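# Uniform Ancestral Gaps in Causal Bandits Require Large Alphabets

Claude

*Autonomous unpublished manuscript*

## Abstract

Elahi, Ghasemi and Kocaoglu (2024) give an algorithm for causal bandits with an unknown, confounded graph. Its discovery cost is polynomial in the number $n$ of variables, provided that every ancestor shifts every descendant by a constant $\epsilon$ under every intervention that leaves a path between them. We ask how large $\epsilon$ can be when the graph and the alphabet size $K$ are given and the model is chosen as favorably as possible. We construct planar graphs of degree three on which every model, with any confounding, has $\epsilon\le Ke^{-n/(20K^4)}$. For fixed $K$, the discovery phase therefore has exponential regret on every admissible instance on these graphs. We then determine when a larger alphabet removes the obstruction. On the bounded-degree graphs of a minor-closed class, a fixed alphabet attains gap $1$ if the class excludes a ladder. Otherwise every fixed alphabet has worst-case gap $e^{-\Theta(n)}$. For degree $d$ and block treedepth $h$, the transition occurs at $K=2^{d^{\Theta(h)}}$. Over all graphs, an alphabet of size $n^{\Theta(1)}$ is necessary and sufficient for an inverse-polynomial gap. Finally, on a random DAG with edge probability $n^{-a}$, the best gap for fixed $K$ is $\exp(-n^{\min(a,1-a)+o(1)})$.

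## 1 Introduction

In a causal bandit, the arms are interventions on a causal model (Lattimore et al., 2016). A known graph lets the learner discard arms that cannot be optimal (Lee and Bareinboim, 2018). When the graph is unknown, Lu et al. (2021) and Konobeev et al. (2023) search for the parents of the reward, assuming that there are no confounders and that certain effects are bounded away from zero. Without assumptions of this kind, identifying the parents can conflict with minimizing regret (Shahverdikondori et al., 2025). Elahi et al. (2024) allow latent confounders and learn enough of the graph to list the possibly optimal arms. Their sample sizes scale as $\epsilon^{-2}$, where $\epsilon$ bounds ancestral effects from below uniformly over interventions. Their guarantee is thus polynomial only if $\epsilon\ge n^{-O(1)}$.

The closest earlier results concern faithfulness. Exact violations have measure zero in discrete networks (Meek, 1995), but approximate violations occupy a large part of the parameter space of Gaussian models (Uhler et al., 2013; see also Olko et al., 2025). Mazaheri et al. (2026) use interventions to relax faithfulness. These works do not rule out a well-designed discrete model with a large interventional gap. Makur et al. (2018) prove that signals decay in certain networks, but they impose noise on the edges. Here the designer may use noiseless mechanisms and arbitrary confounders, so depth alone is no obstacle: a path of exact copies has gap $1$.

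We show that a finite alphabet can force cancellation, however the mechanisms are chosen. To our knowledge, these are the first bounds on this gap that hold for all models on a graph. Our contributions are as follows:

- We construct graphs on which every model has an exponentially small gap, and deduce an exponential lower bound on the actual regret of the algorithm of Elahi et al. (Theorem 1).
- We classify the minor-closed classes on whose bounded-degree graphs a fixed alphabet suffices. The required size is doubly exponential in block treedepth (Theorems 2 and 3).
- We show that polynomial alphabets are necessary and sufficient on general graphs (Theorem 4), and we find the exponent of the best gap on random graphs (Theorem 5).

These are limits on guarantees that rest on a uniform ancestral gap. They are not lower bounds for all causal bandit algorithms. All proofs are in the supplemental material.

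## 2 Preliminaries and Problem Setup

Let $\mathcal G$ be a DAG on $n\ge2$ observed variables. One of them is a binary reward $Y$ with no children. The others take values in $[K]=\{0,\dots,K-1\}$, where $K\ge2$. Degrees, blocks and minors refer to the undirected skeleton of $\mathcal G$.

A structural causal model (SCM) on $\mathcal G$ consists of an exogenous random element $U$ and equations $V=f_V(\mathsf{Pa}(V),U)$. This permits arbitrary confounding. The model is *unconfounded* if the equations use independent parts of $U$, and *deterministic* if they do not use $U$. Elahi et al. work with semi-Markovian models, in which each confounder has two children and is drawn as a bidirected edge.

A *context* is an intervention $do(\mathbf W=\mathbf w)$. A pair $(X,Z)$ of distinct variables is *open* in the context if some directed path from $X$ to $Z$ avoids $\mathbf W$.

**Definition 1 (Ancestral gap).** For an SCM $\mathcal M$ on $\mathcal G$, let
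$$\mathrm{gap}(\mathcal M)=\min_{\mathbf W,\mathbf w}\ \min_{(X,Z)\text{ open}}\ \max_{x,z}\ \big|P(z\mid do(\mathbf w))-P(z\mid do(\mathbf w),do(x))\big|,$$
with value $1$ if $\mathcal G$ has no edges. Let $\epsilon^*(\mathcal G,K)$ be the supremum of $\mathrm{gap}(\mathcal M)$ over all SCMs on $\mathcal G$.

The regret bound of Elahi et al. (their Theorem 4) is stated under their Assumptions 2–4, which amount to the following.

- **(A)** $\mathrm{gap}(\mathcal M)>\epsilon$.
- **(B)** Let $X_i,X_j$ be confounded, with $X_j\notin\mathsf{An}(X_i)$. In every context that leaves both free and fixes all their other parents, some $x_i,x_j$ satisfy $|P(x_j\mid do(x_i),do(\mathbf w))-P(x_j\mid x_i,do(\mathbf w))|>\gamma$.
- **(C)** Every nonzero probability $P(x_i\mid do(\mathbf w))$ is at least $\eta$.

We neither use nor verify their additional, qualitative faithfulness assumption. Their Algorithm 4 begins by playing the empty intervention, and then each single-variable intervention, at least $8/\epsilon^2$ times. We call this its *first step*.

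**Lemma 1.** If $Y$ has a parent and (A) holds, then completing the first step incurs regret greater than $8/\epsilon^*(\mathcal G,K)$.

Conversely, a good unconfounded model can be turned into a good instance with any prescribed confounders.

**Lemma 2.** Suppose an unconfounded SCM on $\mathcal G$ has gap $g>0$, and put $\rho=g/(8n^2)$. For every set of bidirected edges, some semi-Markovian SCM on $\mathcal G$ with exactly those bidirected edges satisfies (A)–(C) with $\epsilon=g/2$, $\gamma=\rho^2/8$ and $\eta=\rho/(2K)$.

All our lower bounds on $\epsilon^*$ come from unconfounded models, so Lemma 2 applies to each of them.

## 3 Graphs on Which Every Model Has a Small Gap

Consider the diamond $A\to B\to D$, $A\to C\to D$ with deterministic binary mechanisms. Suppose that flipping $A$ flips $D$ under each of the four interventions on $B$ alone or $C$ alone. Then $B$ and $C$ both flip with $A$, and $D$ equals $B\oplus C$ up to a constant. Hence $D$ does not respond to $A$ when nothing is fixed. One of five contexts always erases the signal.

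This example disappears for $K=3$: take $B=C=A$ and $D=B+C$ modulo $3$. Over the integers, summing the parents avoids cancellation on every DAG. We therefore need graphs that exploit the finiteness of an arbitrary alphabet.

**Definition 2 (Merging gadget).** A *gadget* is a DAG with a unique source, its *entry*, and a different unique sink, its *exit*. A context on the gadget is *open* if the pair (entry, exit) is open. For given deterministic mechanisms, a context *merges* entry values $a,a'$ if they produce the same exit value. The gadget is *$(K,\beta)$-merging* if there is one distribution on open contexts that, for all deterministic mechanisms over $[K]$ and all $a,a'$, merges $a,a'$ with probability at least $\beta$.

Subdividing edges preserves this property, since functions along a path can be composed. A *chain* of $r$ copies of a gadget joins each exit to the next entry by a directed path.

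**Lemma 3.** If $\mathcal G$ contains a chain of $r$ copies of a $(K,\beta)$-merging gadget as an induced subgraph, then $\epsilon^*(\mathcal G,K)\le K(1-\beta)^r$.

Merging pairs of states is a standard device for synchronizing automata (Černý, 1964). Choosing the context independently of the mechanisms lets us average over the confounders, as in Yao (1977).

The *directed ladder* $\mathcal L_m$ has vertices $A_0,\dots,A_m,S_0,\dots,S_m$ and all edges $A_{i-1}\to A_i$, $S_{i-1}\to S_i$ and $A_i\to S_i$. Its entry is $A_0$ and its exit is $S_m$.

**Lemma 4.** The ladder $\mathcal L_{2K}$ is $(K,1/(2K^3))$-merging. The contexts fix two variables to independent uniform values.

A simple model limits how small the best gap can be.

**Lemma 5.** If $\mathcal G$ has in-degree at most $\Delta\ge1$ and every induced directed path has at most $\ell$ edges, then $\epsilon^*(\mathcal G,K)\ge\Delta^{-\ell}/2$.

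**Theorem 1.** For all $K\ge2$ and $n\ge5K$, there is a planar DAG $\mathcal G$ on $n$ vertices, of maximum degree three and with unique sink $Y$, such that
$$\epsilon^*(\mathcal G,K)\le K\exp\!\Big(-\frac{n}{20K^4}\Big).$$
On every instance on $\mathcal G$ that satisfies (A), completing the first step incurs regret greater than $(8/K)\exp(n/(20K^4))$.

By Lemma 5, the linear dependence of the exponent on $n$ is optimal. The proof bounds an average over contexts with uniformly random values, so the failure is not caused by a few exceptional values.

The exponential cost can be far from necessary. In the model from the proof of Lemma 5, observation has reward $0$ and the best arm has reward $1$. On the graph of Theorem 1 with $K$ fixed, the algorithm then has regret $T$ at every horizon $T\le e^{\Omega(n)}$. Running UCB on all interventions of size at most three gives regret $\mathrm{poly}(n)\sqrt{T\log T}$.

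The obstruction also occurs in a single time series that does not depend on $K$:
$$A_t\to A_{t+1},\qquad S_t\to S_{t+1},\qquad A_t\to S_t\to M_t\to A_{t+1}.$$
Join a ladder ending at time $t$ to one starting at time $t+3$ through $S_{t+1},M_{t+1},A_{t+2}$. This gives an induced chain, so the unrolled graph has $\epsilon^*=e^{-\Theta(n)}$ for every fixed $K$.

## 4 The Alphabet Size Needed for a Large Gap

### 4.1 Alphabets of Bounded Size

The *block treedepth* $\mathrm{td}_2(\mathcal G)$ is the least number of colors in a vertex coloring in which every connected subgraph without a cutvertex has a color that occurs exactly once. We use three facts from Huynh et al. (2022, Lemmas 7 and 8 and Theorem 1).

1. The value of $\mathrm{td}_2$ is the maximum of its values on the blocks.
2. Deleting a vertex lowers $\mathrm{td}_2$ by at most one.
3. For each $k$, the graphs with no $2\times k$ grid minor have bounded $\mathrm{td}_2$.

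A $2\times k$ grid is called a *ladder*. The next construction uses path sums over finite fields, as in linear network coding (Koetter and Médard, 2003).

**Lemma 6.** If $\mathcal G$ has maximum degree at most $d$, $\mathrm{td}_2(\mathcal G)\le h$ and $\log_2K\ge(d+1)^{2h}$, then some deterministic SCM on $\mathcal G$ has gap $1$.

**Theorem 2.** Let $\mathcal C$ be a minor-closed class and let $d\ge3$. Let $\mathcal C_d$ consist of the DAGs of maximum degree at most $d$ whose skeletons lie in $\mathcal C$.

1. If $\mathcal C$ excludes some ladder, there is a $K_0$ such that $\epsilon^*(\mathcal G,K)=1$ for all $\mathcal G\in\mathcal C_d$ and $K\ge K_0$.
2. Otherwise, for every fixed $K$, the minimum of $\epsilon^*(\mathcal G,K)$ over $n$-vertex graphs in $\mathcal C_d$ is $e^{-\Theta(n)}$.

No intermediate rate occurs. To show that the double exponential in Lemma 6 is needed, we construct a merging gadget with only $O(\log^3K)$ vertices.

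Fix integers $t\ge1$ and $b\ge2$. Let $\Gamma_0$ be a *string* of $t$ diamonds, with consecutive diamonds joined by an edge. To form $\Gamma_{k+1}$, take $b$ copies of $\Gamma_k$, add a new entry pointing to their entries, and add a new exit to which their exits point. Then $\Gamma_k$ contains $b^k$ strings in parallel.

**Lemma 7.** Suppose $K\le2^t$ and $b^k\ge2t^2$. For all deterministic mechanisms on $\Gamma_k$ over $[K]$ and all entry values $a,a'$, some open context merges $a,a'$.

The proof first finds a short directed cycle among the output pairs that each string can produce. It then applies the rank bound for the Sperner capacity of directed cycles (Calderbank et al., 1993; Blokhuis, 1993; Alon, 1998), whose short proof we include.

**Theorem 3.** Let $d\ge3$, $h\ge5$ and $k=\lfloor(h-3)/2\rfloor$. Consider the DAGs of maximum degree at most $d$ and block treedepth at most $h$.

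1. If $\log_2K\ge(d+1)^{2h}$, all of them have $\epsilon^*=1$.
2. If $\log_2K\le\big\lfloor\sqrt{(d-1)^k/2}\big\rfloor$, the minimum of $\epsilon^*$ over those with $n$ vertices is $e^{-\Theta(n)}$, with constants depending on $d$ and $h$.

Thus the transition from exponential decay to gap $1$ occurs at $K=2^{d^{\Theta(h)}}$.

### 4.2 Alphabets That Grow with the Graph

Summing the parents modulo a prime avoids cancellation if the prime exceeds every path count, which can be exponential in $n$. Nonlinear mechanisms need far fewer symbols.

**Theorem 4.**

1. If $K\ge200n^2\ln n$, every DAG on $n$ vertices has a deterministic SCM with gap $1$.
2. If $24K\lceil\log_2K\rceil^3\le n$, there is an $n$-vertex DAG of maximum degree three on which every deterministic SCM has gap $0$.
3. If $K=o((n/\log n)^{1/4})$, there are $n$-vertex DAGs of maximum degree three with $\epsilon^*=n^{-\omega(1)}$.

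## 5 Random Graphs

Let $\mathcal G_{n,p}$ contain each edge $i\to j$, for $1\le i<j\le n$, independently with probability $p$. The last vertex is the reward.

**Theorem 5.** Fix $K\ge2$ and $\theta\in(0,1/2)$. There are constants $c,C>0$ such that, for $n^{2\theta-1}\le p\le1/2$, with probability $1-o(1)$,
$$c\min\Big\{\frac{\ln n}{p},\ pn^{1-\theta}\Big\}\ \le\ \ln\frac1{\epsilon^*(\mathcal G_{n,p},K)}\ \le\ C\ln n\cdot\min\Big\{\frac{\ln n}{p},\ pn\Big\}.$$
In particular, if $p=n^{-a}$ with $0<a<1$, then $\epsilon^*=\exp(-n^{\min(a,1-a)+o(1)})$ with probability $1-o(1)$.

Whenever $p\to0$ in this range, the first step has superpolynomial regret on every admissible instance on almost every graph. The theorem does not decide whether a polynomial gap is attainable at constant $p$. It also does not cover the chordalized graphs used in the simulations of Elahi et al.

## 6 Conclusion

A uniform ancestral gap restricts the graph and the alphabet as well as the mechanisms. For a fixed alphabet, it cannot support a polynomial discovery guarantee on ladder chains or on most moderately sparse random graphs. A guarantee for these graphs needs a different assumption. Gaps on direct effects, on short paths (as suggested by Konobeev et al., 2023), or only in the contexts an algorithm actually uses are not excluded by our results.

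We have not found the exact exponent of the alphabet size needed on general graphs. It lies between $1/4$ and $2$, and between $1$ and $2$ for deterministic models.

## References

- N. Alon. On the capacity of digraphs. *European J. Combin.*, 1998.
- A. Blokhuis. On the Sperner capacity of the cyclic triangle. *J. Algebraic Combin.*, 1993.
- A. R. Calderbank, P. Frankl, R. L. Graham, W.-C. W. Li and L. A. Shepp. The Sperner capacity of linear and nonlinear codes for the cyclic triangle. *J. Algebraic Combin.*, 1993.
- J. Černý. Poznámka k homogénnym experimentom s konečnými automatmi. *Mat.-Fyz. Časopis*, 1964.
- M. Q. Elahi, M. Ghasemi and M. Kocaoglu. Partial structure discovery is sufficient for no-regret learning in causal bandits. arXiv:2411.04054, 2024.
- T. Huynh, G. Joret, P. Micek, M. T. Seweryn and P. Wollan. Excluding a ladder. *Combinatorica*, 2022. Numbering follows arXiv:2002.00496.
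- R. Koetter and M. Médard. An algebraic approach to network coding. *IEEE/ACM Trans. Netw.*, 2003.
- M. Konobeev, J. Etesami and N. Kiyavash. Causal bandits without graph learning. arXiv:2301.11401, 2023.
- F. Lattimore, T. Lattimore and M. Reid. Causal bandits: learning good interventions via causal inference. *NeurIPS*, 2016.
- S. Lee and E. Bareinboim. Structural causal bandits: where to intervene? *NeurIPS*, 2018.
- Y. Lu, A. Meisami and A. Tewari. Causal bandits with unknown graph structure. *NeurIPS*, 2021.
- A. Makur, E. Mossel and Y. Polyanskiy. Broadcasting on bounded degree DAGs. arXiv:1803.07527, 2018.
- B. Mazaheri, J. Zhang and C. Uhler. Relaxing faithfulness with intervention-only causal discovery. arXiv:2607.11816, 2026.
- C. Meek. Strong completeness and faithfulness in Bayesian networks. *UAI*, 1995.
- M. Olko et al. Since faithfulness fails: the performance limits of neural causal discovery. arXiv:2502.16056, 2025.
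- M. Shahverdikondori, J. Etesami and N. Kiyavash. Graph learning is suboptimal in causal bandits. arXiv:2510.16811, 2025.
- C. Uhler, G. Raskutti, P. Bühlmann and B. Yu. Geometry of the faithfulness assumption in causal inference. *Ann. Statist.*, 2013.
- A. C. Yao. Probabilistic computations: toward a unified measure of complexity. *FOCS*, 1977.

## A Supplemental Material

### A.1 Proof of Lemma 1

Apply (A) to the empty context and a parent $X$ of $Y$. Since $Y$ is binary, some $x$ satisfies $|\mathbb E[Y]-\mathbb E[Y\mid do(x)]|>\epsilon$. One of these two arms is therefore suboptimal by more than $\epsilon$. It is played at least $8/\epsilon^2$ times, so the regret exceeds $8/\epsilon>8/\epsilon^*(\mathcal G,K)$. ∎

### A.2 Proof of Lemma 2

Add independent $\mathrm{Ber}(\rho)$ coins: a latent $L_e$ for each bidirected edge $e$, and a private coin for each variable. A variable equals $0$ if an incident latent equals $1$. Otherwise, it is uniform on its domain if its private coin equals $1$. In the remaining case it follows its original equation.

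There are at most $n^2$ coins, so all are zero with probability at least $1-g/8$. Every interventional probability changes by at most $g/8$, which leaves a gap of at least $3g/4$. A free variable takes each value with probability at least $\rho/(2K)$. This proves (A) and (C).

For (B), let $e$ join $X_i$ and $X_j$, fix a context as in (B), and put
$$p_0=P(X_j=0\mid L_e=0,do(X_i=1),do(\mathbf w)).$$
The private coin of $X_j$ gives $1-p_0\ge\rho/4$. The event $X_i=1$ forces $L_e=0$ and is independent of the other exogenous inputs of $X_j$. Hence
$$P(X_j=0\mid X_i=1,do(\mathbf w))=p_0,\qquad P(X_j=0\mid do(X_i=1),do(\mathbf w))=\rho+(1-\rho)p_0.$$
These differ by $\rho(1-p_0)\ge\rho^2/4>\gamma$. ∎

### A.3 Proof of Lemma 3

Take any SCM on $\mathcal G$. Let $X$ be the first entry and $Z$ the last exit. Fix every non-reward variable outside the chain to $0$, and draw an independent context in each copy from the distribution in Definition 2. The pair $(X,Z)$ is always open.

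Condition on $U=u$. Since the chain is induced, each of its variables is now a deterministic function of its parents in the chain. In particular, $X$ has a natural value that does not depend on the drawn contexts.

Fix $x$, and compare the runs with and without $do(X=x)$. The pair of values entering a copy depends only on the contexts of earlier copies. Given those contexts, the copy merges the pair with probability at least $\beta$. Once the runs agree at an exit, they agree at $Z$. They therefore differ at $Z$ with probability at most $(1-\beta)^r$.

Averaging over $u$ and summing over $x$ gives
$$\mathbb E_{\mathbf W,\mathbf w}\max_{x,z}\big|P(z\mid do(\mathbf w))-P(z\mid do(\mathbf w),do(x))\big|\le\sum_x\mathbb E_{\mathbf W,\mathbf w}P_U(Z_{\mathbf w}\ne Z_{\mathbf w,x})\le K(1-\beta)^r.$$
The gap is at most this average. ∎

### A.4 Proof of Lemma 4

Put $m=2K$. Choose a pair $0\le i<j\le m-1$ uniformly, and fix $S_i$ and $A_{j+1}$ to independent uniform values. The path $A_0\to\dots\to A_j\to S_j\to\dots\to S_m$ remains free.

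Fix deterministic mechanisms and entry values $a,a'$. Without interventions, let $a_\ell$ and $a'_\ell$ be the values of $A_\ell$ in the two runs. Let $\sigma_\ell$ be the value of $S_\ell$ in the run from $a'$. Define $o_i$ as the value of $S_m$ obtained by starting from $S_i=\sigma_i$ and feeding $a_{i+1},\dots,a_m$ into the remaining $S$-equations.

Consider $do(S_i=\sigma_i,\ A_{j+1}=a_{j+1})$. In the run from $a$, every $A_\ell$ equals $a_\ell$, so the exit value is $o_i$. In the run from $a'$, we have $A_\ell=a'_\ell$ for $\ell\le j$ and $A_\ell=a_\ell$ for $\ell>j$. Thus $S_j=\sigma_j$, and the exit value is $o_j$.

The $2K$ values $o_0,\dots,o_{m-1}$ lie in $[K]$. Hence at least $K$ of the $K(2K-1)$ pairs satisfy $o_i=o_j$. For each such pair, the required two values are drawn with probability $K^{-2}$. The merging probability is at least $1/(2K^3)$. ∎

### A.5 Proof of Lemma 5

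Let every source equal $0$. Every other variable independently chooses a uniform parent. It equals $1$ if that parent equals $1$, and $0$ otherwise.

Let $(X,Z)$ be open. A shortest directed path from $X$ to $Z$ that avoids $\mathbf W$ is induced, so it has at most $\ell$ edges. With probability at least $\Delta^{-\ell}$, every variable after $X$ on the path chooses its predecessor. For fixed choices, changing $X$ from $0$ to $1$ never decreases $Z$. Therefore
$$P(Z=1\mid do(\mathbf w),do(X=1))-P(Z=1\mid do(\mathbf w),do(X=0))\ge\Delta^{-\ell}.$$
One of the two terms differs from $P(Z=1\mid do(\mathbf w))$ by at least half this amount. ∎

### A.6 Proof of Theorem 1

Take a chain of $r=\lfloor n/(4K+2)\rfloor\ge n/(10K)$ copies of $\mathcal L_{2K}$, joined by single edges. Let the last exit be $Y$, and prepend a directed path to reach exactly $n$ vertices.

The skeleton is a subgraph of a long ladder: draw consecutive copies with their rails interchanged. It is therefore planar with maximum degree three. Lemmas 3 and 4 give $\epsilon^*\le Ke^{-r/(2K^3)}\le Ke^{-n/(20K^4)}$. Lemma 1 gives the regret bound. ∎

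### A.7 Proof of Lemma 6

Put $D=(d+1)^2$, and let $F_h$ be the field with $2^{D^h}$ elements. Then $F_h$ is an extension of $F_{h-1}$ of degree $D$. Given edge weights, the *path sum* from $X$ to $Z$ is the sum, over directed paths, of the product of their weights. It equals $1$ when $X=Z$. Call the weights *good* if, in every induced subgraph, each path sum with at least one path is nonzero.

We prove by induction on $h$ that good weights exist in $F_h$. If $h\le1$, there are no edges.

It suffices to treat each block separately. Indeed, all paths between two given vertices pass through the same sequence of blocks and connecting cutvertices. Their path sum is therefore a product of path sums within blocks, and this remains true in every induced subgraph.

In a block $B$, delete a vertex $v$ whose color is unique. Then $\mathrm{td}_2(B-v)\le h-1$, so $B-v$ has good weights in $F_{h-1}$. Choose $\xi$ with $F_h=F_{h-1}(\xi)$. Give weight $\xi^i$ to the $i$th edge entering $v$ and weight $\xi^{(d+1)j}$ to the $j$th edge leaving $v$, where $1\le i,j\le d$.

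In an induced subgraph of $B$, group the paths from $X$ to $Z$ by the indices $(i,j)$ of the edges they use at $v$. Use index $0$ when there is no such edge. A nonempty group contributes $\xi^{i+(d+1)j}$ times a product of at most two path sums that avoid $v$. Here acyclicity ensures that any segment before $v$ and any segment after $v$ concatenate to a path. By induction, the product is a nonzero element of $F_{h-1}$. The exponents $i+(d+1)j$ are distinct and less than $D$, so the powers of $\xi$ are linearly independent over $F_{h-1}$. The total is nonzero, which completes the induction.

Identify $F_h$ with a subset of $[K]$, and let the mechanisms read any other symbol as zero. Each non-reward variable equals the weighted sum of its parents. The reward indicates whether its weighted sum is nonzero.

If $(X,Z)$ is open, the weighted sum at $Z$ is an affine function of the value assigned to $X$. Its slope is a nonzero path sum in $\mathcal G-\mathbf W$. Thus $Z$ is not constant in $x$, and some $x$ changes its value from the one it has under $do(\mathbf w)$. The gap is $1$. ∎

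### A.8 Proof of Theorem 2

If $\mathcal C$ excludes a ladder, it excludes that ladder as a minor. Fact 3 bounds $\mathrm{td}_2$, and Lemma 6 applies. Otherwise $\mathcal C$ contains every subgraph of every ladder, so $\mathcal C_d$ contains the graphs of Theorem 1. These give the upper bound $e^{-\Omega(n)}$. Lemma 5 gives the lower bound $d^{-n}/2$. ∎

### A.9 Proof of Lemma 7

**Step 1: each string produces a short cycle.** Fix one string and an ordered pair of values at its entry. Call an ordered pair of exit values *attainable* if some open context on the string produces it from the entry pair.

We claim that there are exit values $y_0,\dots,y_{2^t}$ such that $(y_i,y_j)$ is attainable for every dyadic interval $[i,j]=[c2^e,(c+1)2^e]\subseteq[0,2^t]$.

We add one diamond at a time, starting from the two entry values. Suppose $z_0,\dots,z_N$ is such a sequence at the entry $A$ of the next diamond, obtained by applying the function on the connecting edge if there is one. Write the equations of the diamond as $B=g(A)$, $C=g'(A)$ and $D=f(B,C)$. Set
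$$y_{2i}=f(g(z_i),g'(z_i)),\qquad y_{2i+1}=f(g(z_{i+1}),g'(z_i)).$$
There are three kinds of dyadic interval.

- An interval of length at least two has the form $[2i,2j]$ with $[i,j]$ dyadic. Attain $(z_i,z_j)$ and leave the diamond free.
- For $[2i,2i+1]$, attain $(z_i,z_{i+1})$ and fix $C=g'(z_i)$.
- For $[2i+1,2i+2]$, attain $(z_i,z_{i+1})$ and fix $B=g(z_{i+1})$.

All these contexts are open, which proves the claim.

Since $2^t+1>K$, there are $i<j$ with $y_i=y_j$. The interval $[i,j]$ is a concatenation of at most $2t$ dyadic intervals. Their endpoints give a map $c:\mathbb Z_q\to[K]$, with $1\le q\le2t$, such that every pair $(c(z),c(z+1))$ is attainable.

**Step 2: the parallel cycles force a merge.** Let $m=b^k$, and leave all vertices outside the strings free. The values $a,a'$ determine an entry pair for each string. Step 1 gives maps $c_\ell:\mathbb Z_{q_\ell}\to[K]$ for $\ell=1,\dots,m$. For $z\in\prod_\ell\mathbb Z_{q_\ell}$, let $F(z)$ be the exit value of $\Gamma_k$ when string $\ell$ outputs $c_\ell(z_\ell)$ for every $\ell$.

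For every $z$ and every nonempty $S\subseteq\{1,\dots,m\}$, some open context produces the exit pair $(F(z),F(z+\mathbf 1_S))$. For $\ell\in S$, use a context attaining $(c_\ell(z_\ell),c_\ell(z_\ell+1))$. For $\ell\notin S$, fix the exit of the string to $c_\ell(z_\ell)$.

Suppose that no open context merges $a,a'$. Then $F(z)\ne F(z+\mathbf 1_S)$ for all such $z$ and $S$. In particular, every $q_\ell\ge2$.

Let $M_\ell$ be the real matrix indexed by $\mathbb Z_{q_\ell}$ with $1$ at $(u,u)$, $-1$ at $(u,u+1)$ and zeros elsewhere. Each row sums to zero, so $M=\bigotimes_\ell M_\ell$ has rank at most $\prod_\ell(q_\ell-1)$. The diagonal entries of $M$ are $1$. An off-diagonal entry $M(z,z')$ vanishes unless $z'=z+\mathbf 1_S$ for some nonempty $S$.

Each fiber of $F$ therefore indexes an identity submatrix, and so has at most $\prod_\ell(q_\ell-1)$ elements. There are at most $K$ fibers, whence
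$$1\le K\prod_{\ell=1}^m\Big(1-\frac1{q_\ell}\Big)\le2^te^{-m/(2t)}\le(2/e)^t<1.$$
This is a contradiction. ∎

### A.10 Proof of Theorem 3

Part 1 is Lemma 6. For part 2, take $b=d-1$ and $t=\lfloor\sqrt{b^k/2}\rfloor$. The blocks of $\Gamma_0$ are edges and four-cycles, so $\mathrm{td}_2(\Gamma_0)\le3$. Deleting the entry and exit of $\Gamma_{j+1}$ leaves disjoint copies of $\Gamma_j$. Facts 1 and 2 give $\mathrm{td}_2(\Gamma_k)\le2k+3\le h$. A chain of copies of $\Gamma_k$, with a path prepended, satisfies the same bound and has maximum degree at most $d$.

Let $s$ be the number of vertices of $\Gamma_k$. There are at most $(K+1)^s$ contexts on it. By Lemma 7, the uniform distribution on open contexts makes it $(K,(K+1)^{-s})$-merging. Lemma 3 with $r=\lfloor n/s\rfloor$ gives the upper bound, and Lemma 5 gives the lower bound. ∎

### A.11 Proof of Theorem 4

**Part 1.** Choose every entry of every mechanism's table independently and uniformly from the domain of its variable. Fix a context, an open pair $(X,Z)$ and a free path $X=v_0\to\dots\to v_\ell=Z$. Put $q=\lfloor K/(2n)\rfloor$. Evaluate the runs $do(X=x)$ for $x=0,\dots,q-1$ in turn, revealing table entries only when they are needed.

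Call the value of a variable *new* if the variable did not take it in an earlier run. The value of $v_0$ is always new. If the value of $v_{i-1}$ is new, then $v_i$ reads an unrevealed entry. For $i<\ell$, its value then fails to be new with probability at most $q/K$.

Thus, given all earlier runs, $Z$ reads an unrevealed entry with probability at least $1-nq/K\ge1/2$. In each run after the first, it differs from its first value with conditional probability at least $1/4$. The probability that $Z$ is constant in $x$ is at most
$$(3/4)^{q-1}\le e^{-K/(12n)}.$$

There are at most $n^2(K+1)^{n-2}\le(K+1)^n$ choices of context and pair. The hypothesis implies $K/\ln(K+1)>12n^2$, so the union bound is less than one. For some choice of tables, $Z$ is nonconstant in $x$ for every context and open pair. That deterministic model has gap $1$.

**Part 2.** Take $b=2$, $t=\lceil\log_2K\rceil$ and the least $k$ with $2^k\ge2t^2$. Then $\Gamma_k$ has $2^k(4t+2)-2\le24t^3$ vertices. Form a chain of $K-1$ copies, and prepend a path to reach $n$ vertices.

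Fix a deterministic model, and let the first entry range over $[K]$. Choose contexts on the copies in order. While at least two values reach the current entry, use Lemma 7 to merge two of them. Otherwise leave the copy free. At the last exit only one value remains, although the pair consisting of the first entry and the last exit is open. The gap is $0$.

**Part 3.** Apply Theorem 1, noting that $n/K^4=\omega(\log n)$. ∎

### A.12 Proof of Theorem 5

**Upper bound.** The expected number of induced directed paths with $\ell$ edges is
$$\binom n{\ell+1}p^\ell(1-p)^{\binom\ell2}\le\min\Big\{n\Big(\frac{enp}{\ell}\Big)^{\ell},\ n^{\ell+1}e^{-p\ell(\ell-1)/2}\Big\}.$$
This tends to zero for $\ell=\lceil6np\rceil$ and for $\ell=\lceil5\ln n/p\rceil+1$. Subpaths of induced paths are induced, so Lemma 5 with $\Delta=n$ gives the bound.

**Lower bound.** Subdivide $\mathcal L_{2K}$ to obtain a fixed gadget $H$ whose skeleton has girth at least $g=\lceil(4K+2)/\theta\rceil$. Let $s$ be its number of vertices. Its cycle rank is $2K$. Put
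$$r=\Big\lfloor\frac1s\min\Big\{\frac{\theta\ln n}{8p},\ pn^{1-\theta}\Big\}\Big\rfloor,$$
so that $r\to\infty$. Take $rs$ consecutive windows of vertices, each of size $\lfloor n/(rs)\rfloor\ge n^\theta/(2p)$.

We grow an induced chain in $r$ stages. Each stage assigns the next $s$ windows to the vertices of $H$ in topological order and tries to add one copy of $H$. It exposes only edges whose heads lie in those windows. A failed stage is skipped.

Condition on the earlier stages, and let $R$ be the vertex set of the current chain. In the entry window, a *candidate* is a vertex whose only parent in $R$ is the last exit. In the other windows, a candidate is a vertex with no parent in $R$. If $R$ is empty, every vertex is a candidate. We have
$$(1-p)^{|R|}\ge e^{-2prs}\ge n^{-\theta/4}.$$
Put $D=n^{\theta/2}$. The candidate counts are binomial. By Chebyshev's inequality, with probability $1-o(1)$ there are at least $D$ candidates in the entry window and at least $D/p$ in each other window.

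Condition on candidate sets of at least these sizes. The edges among the $s$ windows are still unexposed. Let $Q$ count the choices of one candidate per window that induce exactly $H$ under the window assignment.

Two choices are independent unless they agree on a set $F\subseteq V(H)$ with $|F|\ge2$. If they agree exactly on $F$, their joint probability exceeds the product of their probabilities by a factor of at most $2^{s^2}p^{-e(F)}$, where $e(F)$ counts the edges of $H[F]$. The fraction of ordered pairs of choices that agree on $F$ is at most $D^{-|F|}p^{|F|-1}$. Hence
$$\frac{\operatorname{Var}Q}{(\mathbb EQ)^2}\le2^{s^2}\sum_{|F|\ge2}D^{-|F|}p^{|F|-1-e(F)}.$$
If $H[F]$ is a forest, its term is at most $D^{-2}$. Otherwise $|F|\ge g$ and $e(F)-|F|+1\le2K$, so its term is at most $D^{-g}n^{2K}\le1/n$. The variance ratio is $o(1)$, so $Q>0$ with probability $1-o(1)$.

For large $n$, each stage therefore extends the induced chain with conditional probability at least $1/2$. The number of successful stages dominates $\mathrm{Bin}(r,1/2)$ and is at least $r/4$ with probability $1-o(1)$. Lemmas 3 and 4 now give
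$$\ln\frac1{\epsilon^*}\ge\frac r{8K^3}-\ln K,$$
which proves the lower bound. For $p=n^{-a}$, the final assertion follows by taking $\theta$ arbitrarily small. ∎
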